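# OPTIMALITY OF LATIN HYPERCUBE SAMPLING IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latin Hypercube Sampling removes the additive part of an integrand from the Monte Carlo error. We show that on $[0,1]^d$, $d\ge2$, this is asymptotically the best one can do, in two senses, precisely when the sample size $N\to\infty$ satisfies $N=o(d)$. First, no randomized method, even a nonlinear and adaptive one, has a smaller asymptotic worst case error on the Sobolev ball $\|\nabla f\|_2\le1$. Second, among linear methods which are asymptotically never worse than independent sampling, Stein's variance is the smallest possible for every fixed square integrable function, the error being averaged over the positions of its variables. We also find the sharp constant for larger samples. For fixed $k$ and $d^{k-1}\ll N\ll d^k$, the minimal mean squared error on the Sobolev ball is asymptotic to $1/(2k\pi^2N)$, and unbiased sample means attain it.

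*Mathematics Subject Classification.* Primary 65C05; Secondary 65D32, 62K05.

*Key words and phrases.* Latin Hypercube Sampling, minimal error, asymptotic efficiency, lattice rules.

## 1. INTRODUCTION

A Monte Carlo method $\vartheta$ approximates $I(f)=\int_{[0,1]^d}f(x)\,dx$ from $N$ function values at random points. Its error is
$$e(\vartheta,f):=\big(\mathbf E|\vartheta(f)-I(f)|^2\big)^{1/2}.$$
Independent sampling has $Ne^2=\operatorname{Var}(f)$. For Latin Hypercube Sampling $\vartheta_N^{lhs}$, introduced in [14], Stein [18] proved
$$\lim_{N\to\infty}\sqrt N\,e(\vartheta_N^{lhs},f)=\Phi_{LHS}(f),$$
where $\Phi_{LHS}(f)$ is the $L_2$-distance from $f$ to the additive functions. Owen [16] showed that the squared error never exceeds $\operatorname{Var}(f)/(N-1)$. Mathé [13] studied when Stein's limit is uniform in $f$, and he singled out the Sobolev ball
$$B_d:=\Big\{f\in H^1([0,1]^d):\ \sum_{l=1}^d\|\partial f/\partial x_l\|_2^2\le1\Big\}.$$

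These results compare Latin Hypercube Sampling with one competitor. They do not tell whether $\Phi_{LHS}$ is a limitation of the method or of the problem. For fixed $d$ it is the former, since the optimal rate on $B_d$ is $N^{-1/2-1/d}$, a fact which goes back to Bakhvalov [2]. For recent methods that beat the rate $N^{-1/2}$ in fixed dimension see [3, 5]. But Latin Hypercube Sampling is often used when variables are many and function values are few, and then such rates say little.

In high dimension, upper bounds based on control variates are given in [10], and lower bounds of order $N^{-1/2}$ for certain tensor product spaces in [15]. Neither determines the constant, which is all that distinguishes Latin Hypercube Sampling from independent sampling on $B_d$. The exact minimal Monte Carlo error is known for classes without smoothness [12]. We know of no sharp constant for a Sobolev ball.

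The aim of this paper is to show that for $N=o(d)$ the limitation lies in the problem. Theorem 1 states that Latin Hypercube Sampling is asymptotically minimax on $B_d$ among all Monte Carlo methods exactly in this range. Theorem 2 states that, in the same range, $\Phi_{LHS}(f)$ is a lower bound for each single integrand. It applies to linear methods which do not know the positions of the relevant variables and are asymptotically never worse than independent sampling. Theorem 3 gives the sharp constant on $B_d$ between any two consecutive powers of $d$. The constants for fixed $d$, and for $N$ of exact order $d^k$, are not determined here.

The paper is organized as follows. Section 2 describes the methods and classes. Section 3 treats shifted point systems and a simple example. The main results are stated in Section 4. The lower bounds are proved in Sections 5 and 6, and the optimal methods for larger samples are constructed in Section 7. Section 8 concerns vector-valued functions.

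## 2. DESCRIPTION OF THE METHODS AND CLASSES

Let $c_0=1$ and $c_j(x)=\sqrt2\cos(\pi jx)$ for $j\ge1$. The products $c_j(x)=\prod_lc_{j_l}(x_l)$, $j\in\mathbb N_0^d$, form an orthonormal basis, and we write $\hat f(j)$ for the coefficients. The ANOVA component $f_u$, $u\subset\{1,\dots,d\}$, collects the terms for which $j$ has support $u$. Thus
$$\Phi_{LHS}(f)^2=\sum_{|u|\ge2}\|f_u\|_2^2 .$$

A *weight* assigns to each $j\ne0$ a number $\omega(j)>0$ which depends only on the unordered list of nonzero entries of $j$, and not on $d$. We put
$$\|f\|_\omega^2:=\sum_{j\ne0}\omega(j)\hat f(j)^2,\qquad B_d(\omega):=\{f\in L_2:\|f\|_\omega\le1\}.$$
The ball $B_d$ corresponds to $\omega(j)=\pi^2|j|^2$, where $|\cdot|$ is the Euclidean norm.

A *Monte Carlo method* with $N$ values chooses at most $N$ nodes one after another. Each node is a measurable function of a random seed and of the values seen so far, and so is the output. We let
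$$e(\vartheta,B):=\sup_{f\in B}e(\vartheta,f),\qquad e_N(B):=\inf_\vartheta e(\vartheta,B),$$
where the infimum is over all such methods. Our lower bounds for $e_N$ use only smooth integrands, and our upper bounds use only uniformly distributed nodes. So the choice of representatives in $L_2$ plays no role.

A method is *linear* if $\vartheta(f)=\sum_{i=1}^Nw_if(X_i)$, with random real weights and random nodes that do not depend on $f$. It is a *sample mean* if all $w_i=1/N$. We denote by $\Lambda(\vartheta)$ the least constant such that
$$Ne(\vartheta,f)^2\le\Lambda(\vartheta)\operatorname{Var}(f)\quad\text{for all square integrable Borel functions }f .$$

Latin Hypercube Sampling is the sample mean with $X_i^l=(\pi_l(i)-U_{il})/N$. Here the permutations $\pi_l$ and the variables $U_{il}\in[0,1]$ are uniform and independent. Let $N\ge2$, and let $P_N$ denote averaging over the cubes of side $1/N$. The pairs $(X_1^l,X_2^l)$ are independent over $l$, and for univariate $g,h$ of mean zero
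$$\mathbf E\,g(X_1^l)h(X_2^l)=-\langle P_Ng,P_Nh\rangle/(N-1).$$
This gives the known identity (cf. [13, 16])
$$Ne(\vartheta_N^{lhs},f)^2=\sum_{u\ne\emptyset}\Big(\|f_u\|_2^2+(-1)^{|u|}(N-1)^{1-|u|}\|P_Nf_u\|_2^2\Big).\tag{1}$$
In particular
$$Ne(\vartheta_N^{lhs},f)^2\le\sum_{|u|=1}\|f_u-P_Nf_u\|_2^2+\frac N{N-1}\Phi_{LHS}(f)^2.\tag{2}$$
For univariate $g$, Wirtinger's inequality gives $\|g-P_Ng\|_2\le\|g'\|_2/(\pi N)$. We use this in (2), and we test (1) with $c_1(x_1)c_1(x_2)$, to obtain
$$\frac1{2\pi^2N}\le e(\vartheta_N^{lhs},B_d)^2\le\frac1{2\pi^2(N-1)},\qquad d,N\ge2.\tag{3}$$

## 3. SHIFTED POINT SYSTEMS ON THE TORUS

Let $\theta_1,\dots,\theta_n$ be random points of $(\mathbb R/2\pi\mathbb Z)^d$. Their *gain* at $j\in\mathbb Z^d$ is
$$\Gamma(j):=n\,\mathbf E\Big|\frac1n\sum_{a=1}^ne^{\mathrm i\langle j,\theta_a\rangle}\Big|^2 .$$
We add one independent uniform shift to all points. Then we fold each coordinate by $\theta\mapsto|\theta|/\pi$, $\theta\in(-\pi,\pi]$, as is customary for lattice rules [8]. Let $\vartheta$ be the resulting sample mean on $[0,1]^d$.

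**Lemma 1.**

1. *The nodes of $\vartheta$ are uniformly distributed, and $ne(\vartheta,f)^2=\sum_{j\ne0}\bar\Gamma(j)\hat f(j)^2$, where $\bar\Gamma(j)$ is the average of $\Gamma$ over the sign changes of $j$. Hence*
$$ne(\vartheta,B_d)^2\le\pi^{-2}\sup_{j\ne0}\Gamma(j)/|j|^2 .$$
2. *If two systems are independent, the gain of the system of all sums $\theta_a+\theta'_b$ is the product of their gains.*
3. *Add independent noise with Fourier coefficients $\rho(\cdot)$ to every coordinate of every point. Then $\Gamma(j)$ becomes $1+(\Gamma(j)-1)\prod_l|\rho(j_l)|^2$.*

*Proof.* Folding turns $c_j(x)$ into $\sqrt2\cos(j\theta)$ in each coordinate with $j\ge1$. The shift makes the errors of different exponentials orthogonal. This proves the first assertion. For the second, the exponential sum factorizes. For the third, expand the square and note that only the terms with two different points are affected. $\square$

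The following example shows where the optimality of Latin Hypercube Sampling has to end.

**Proposition 1.** *Let $N\to\infty$ and $2\le d\le CN$ for a constant $C$.*

1. $\limsup Ne_N(B_d)^2<1/(2\pi^2)$.
2. *There are unbiased sample means $\vartheta_N$ with $\Lambda(\vartheta_N)\to1$ and*
$$\limsup\ \max_{l\ne l'}\ Ne\big(\vartheta_N,c_1(x_l)c_1(x_{l'})\big)^2<1 .$$

*Proof.* Let $n$ be the largest prime not exceeding $N$, so that $n/N\to1$, and let $m=\lfloor n/10\rfloor$. Split the coordinates at random into groups of size $m$ and one smaller remainder. Two given coordinates then share a group with probability at least some $p=p(C)>0$. Independently in each group, choose nonzero residues $z_l$ modulo $n$, uniformly subject to $z_l\ne\pm z_{l'}$.

The lattice $\theta_a=2\pi az/n$ has gain $\Gamma(j)=nP(\langle j,z\rangle\equiv0\bmod n)$. This vanishes if $|j|^2=1$, and it is at most $(1-p)n/(n-1)$ if $|j|^2=2$.

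Suppose that $j$ has $s$ nonzero entries and that some $j_l\not\equiv0$. Conditioning on the groups and on the other $z_{l'}$ in the support of $j$ gives
$$\Gamma(j)\le\frac n{n-2\min(s,m)}\le\frac54 .\tag{4}$$
If $j\ne0$ but $j\equiv0$, then $\Gamma(j)=n\le|j|^2/n$. So $\Gamma(j)/|j|^2\le5/12$ whenever $|j|^2\ge3$, and the first assertion follows from Lemma 1.

For the second, add noise with density $(1+\cos\theta)/(2\pi)$. The gain becomes $1+4^{-s}(\Gamma(j)-1)$ on $\{0,\pm1\}^d$, and $1$ elsewhere. By (4) it is at most $1+1/n$ for all $j\ne0$. For $|j|^2=2$ it is at most $1-p/16+o(1)$. Finally add $N-n$ independent uniform points. $\square$

## 4. MAIN RESULTS

**Theorem 1.**

1. *For every fixed $N\ge1$,*
$$\sup_{d\ge2}e(\vartheta_{N+1}^{lhs},B_d)^2\le\frac1{2\pi^2N}\le\liminf_{d\to\infty}e_N(B_d)^2 .$$
2. *Let $N\to\infty$ and $d=d_N\ge2$. Then*
$$\frac{e(\vartheta_N^{lhs},B_d)}{e_N(B_d)}\to1\quad\text{if and only if}\quad \frac Nd\to0 .$$

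By the first assertion, in the limit of high dimension no method saves more than one function value over Latin Hypercube Sampling on $B_d$. Asymptotic optimality holds for many classes at once.

**Corollary 1.** *Suppose that $\omega(j)\to\infty$ along indices with a single nonzero entry tending to infinity, and that $\omega(j)\ge\omega(1,1)$ whenever $j$ has at least two nonzero entries. If $N\to\infty$ and $N/d\to0$, then*
$$\lim Ne_N(B_d(\omega))^2=\lim Ne(\vartheta_N^{lhs},B_d(\omega))^2=1/\omega(1,1).$$

This covers isotropic smoothness $\omega(j)=|j|^{2s}$ and mixed smoothness $\omega(j)=\prod_{j_l\ne0}(\gamma j_l^{2s})$, for all $s>0$ and $\gamma\ge1$.

We turn to single integrands. Let $f\in L_2([0,1]^r)$. A method that knows which $r$ of the $d$ coordinates enter $f$ can stratify these, and its normalized error then tends to zero. We therefore average over the positions of the variables. For $l=(l_1,\dots,l_r)$ put $f^l(x)=f(x_{l_1},\dots,x_{l_r})$. Let $\bar e(\vartheta,f)^2$ be the average of $e(\vartheta,f^l)^2$ over all $l$ with distinct entries. The averaging has no effect for a method that treats the coordinates symmetrically, as Latin Hypercube Sampling does.

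**Theorem 2.** *Let $\vartheta_N$ be linear methods with $N$ nodes in dimension $d=d_N$, where $N\to\infty$ and $N/d\to0$. Fix $r$ and $f\in L_2([0,1]^r)$.*

1. *If $\limsup\Lambda(\vartheta_N)\le1$, then*
$$\liminf\sqrt N\,\bar e(\vartheta_N,f)\ge\Phi_{LHS}(f).$$
2. *If the $\vartheta_N$ are unbiased sample means and $\limsup\Lambda(\vartheta_N)\le1+\delta$ with $0\le\delta\le1$, then*
$$\liminf N\bar e(\vartheta_N,f)^2\ge(1-\delta)\,\Phi_{LHS}(f)^2 .$$

*Remark 1.* Latin Hypercube Sampling has $\Lambda\le N/(N-1)$ and gives equality in the first assertion for every $f$. By Proposition 1, the condition $N/d\to0$ cannot be weakened.

The second assertion says that any saving on interactions costs at least as much on some other integrand. It is sharp for each $\delta$. To see this, use independent antithetic pairs $x,\mathbf 1-x$ with probability $\delta$ and independent points otherwise, and take $f=c_1(x_1)c_1(x_2)c_1(x_3)$.

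For larger samples the optimal constant decreases in steps.

**Theorem 3.** *Fix an integer $k\ge1$. If $N/d^{k-1}\to\infty$ and $N/d^k\to0$, then*
$$N e_N(B_d)^2\to\frac1{2k\pi^2}.$$
*The limit is attained by unbiased sample means.*

*Remark 2.* If $d\to\infty$ and $N=d^{\alpha+o(1)}$ with $\alpha>0$ not an integer, the limit is $1/(2\lceil\alpha\rceil\pi^2)$. The squared worst case error of Latin Hypercube Sampling then exceeds the optimum asymptotically by the factor $\lceil\alpha\rceil$.

Separation of the main part is not optimal either. Suppose we remove the exact projection onto any fixed space of dimension $N<\binom dk$ and sample the rest independently. Some combination of the $c_j$ with $|j|^2=k$ is orthogonal to that space, so the squared error on $B_d$ is at least $1/(k\pi^2N)$. This is twice the optimum.

## 5. A LOWER BOUND FOR ALL MONTE CARLO METHODS

We follow Bakhvalov's principle of averaging over integrands [2]. As in Pinsker's theorem [17], we use a Gaussian measure that concentrates near the boundary of the ball. The rank inequality below is the one behind Welch's bound [22]. For deterministic quadrature with signed weights, inequalities of this kind were exploited in [9, 20].

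**Proposition 2.** *Fix a weight $\omega$, an integer $k\ge1$ and $\varepsilon\in(0,1)$. Let $\omega_{2k}$ be the weight of an index whose nonzero entries are $2k$ ones. For all sufficiently large $d$ and all $N\ge1$,*
$$e_N(B_d(\omega))^2\ge\frac{1-\varepsilon}{\omega_{2k}}\left(\frac1N-\binom dk^{-1}\right).$$

*Proof.* Put $M=\binom dk$ and $\beta=1/N-1/M$. We may assume $\beta>0$. For $|u|=k$ let $a_u(x)=\prod_{l\in u}c_1(x_l)$. With independent standard normal $\xi_0,\xi_{uv}$ and $\tau=d^{1/4}$, consider
$$f=\tau\xi_0h+\frac1M\sum_{u,v}\xi_{uv}a_ua_v,\qquad h=\frac1M\sum_ua_u^2 .$$

We first show that $\|f\|_\omega^2\to\omega_{2k}$ in probability as $d\to\infty$. Only finitely many values of $\omega$ are involved.

- Each partial derivative of $h$ is $O(1/d)$. Hence $\|h\|_\omega^2=O(1/d)$, and the first term is negligible.
- The pairs with $u\cap v\ne\emptyset$ form a fraction $O(1/d)$ of all pairs, and $\|a_ua_v\|_\omega$ is bounded. So their sum has expected squared norm $O(1/d)$.
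- The disjoint pairs give $\sum_{|w|=2k}\eta_w\prod_{l\in w}c_1(x_l)$, with independent normal $\eta_w$ of variance $\binom{2k}k/M^2$. Its squared norm is $\omega_{2k}\sum_w\eta_w^2$, which tends to $\omega_{2k}$ by the law of large numbers.

Next fix nodes $x_1,\dots,x_N$ and real weights $w_i$. The symmetric matrix $G_{uv}=\sum_iw_ia_u(x_i)a_v(x_i)$ has rank at most $N$. Therefore $\|G\|_{HS}^2\ge(\operatorname{tr}G)^2/N$. With $t=\operatorname{tr}G/M$ we obtain
$$\begin{aligned}\mathbf E\Big|\sum_iw_if(x_i)-I(f)\Big|^2&=\tau^2(t-1)^2+\frac{\|G-\mathrm{Id}\|_{HS}^2}{M^2}\\&\ge\tau^2(t-1)^2+\frac{t^2}N-\frac{2t-1}M\\&\ge\tau^2(t-1)^2+\beta t^2\ \ge\ \frac{\tau^2\beta}{\tau^2+1}=:\sigma^2 .\end{aligned}$$
So for any $N$ fixed nodes, the conditional variance of $I(f)$ given the values is at least $\sigma^2$.

Now fix the seed of an arbitrary method. Each new node is a function of the earlier values. By induction, the conditional law of $f$ given all observed values is therefore the same as if the nodes had been fixed in advance (cf. [19]). Hence $I(f)$ is conditionally normal with variance at least $\sigma^2$. Whatever the output is, its error $\Delta$ satisfies $P(\Delta^2>\sigma^2y)\ge P(\xi_0^2>y)$ for all $y>0$.

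Let $R^2>\omega_{2k}$ and $p_d=P(\|f\|_\omega>R)$, so that $p_d\to0$. Then
$$\mathbf E\,\Delta^2\mathbb 1_{\{\|f\|_\omega\le R\}}\ge\sigma^2\int_0^\infty\big(P(\xi_0^2>y)-p_d\big)_+\,dy=(1-o(1))\beta,$$
uniformly in $N$ and in the method. Averaging over the seed shows that the worst case squared error on $R\cdot B_d(\omega)$ is at least $(1-o(1))\beta$. Rescale, and take $R^2$ close to $\omega_{2k}$. $\square$

*Proof of Theorem 1 and Corollary 1.* Theorem 1 follows from (3), Proposition 2 with $k=1$, and Proposition 1. The latter is applied along a subsequence if $N/d\not\to0$.

In Corollary 1 the lower bound is again Proposition 2. The univariate functions of mean zero with $\|g\|_\omega\le1$ form a compact subset of $L_2$. So the supremum $\varepsilon_N$ of $\|g-P_Ng\|_2^2$ over them tends to zero. By (2),
$$Ne(\vartheta_N^{lhs},B_d(\omega))^2\le\max\Big\{\varepsilon_N,\ \frac N{(N-1)\,\omega(1,1)}\Big\}$$
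for every $d$. $\square$

## 6. STEIN'S CONSTANT AS A LOWER BOUND

We prove Theorem 2. Composing $\vartheta_N$ with a uniform random permutation of the coordinates does not increase $\Lambda$, and it turns $\bar e$ into $e$. So we assume that $\vartheta=\vartheta_N$ is symmetric. The form
$$b(f,g):=N\,\mathbf E\,(\vartheta(f)-I(f))(\vartheta(g)-I(g))$$
is positive semidefinite, invariant under permutations, and bounded by $\Lambda=\Lambda(\vartheta)$.

Let $V$ be the space of step functions of mean zero on $D+1$ equal subintervals of $[0,1]$. An orthonormal basis $g_1,\dots,g_D$ of $V$ satisfies $\sum_ag_a^2\equiv D$. To the node $X_i$ we attach the operator
$$A_i:V\to\mathbb R^d,\qquad A_ig=d^{-1/2}\big(g(X_i^l)\big)_{l=1}^d ,$$
for which $\|A_i\|_{HS}^2=D$.

**Lemma 2.**

1. *For distinct $u,v\subset\{1,\dots,r\}$ we have $b(f_u,f_v)\to0$.*
2. *For fixed $D$, $m$ and $F\in V^{\otimes m}$,*
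$$N\,\mathbf E\Big|\sum_iw_iA_i^{\otimes m}F\Big|^2=b(F,F)+O(N/d).\tag{5}$$

*Proof.* Say $l\in u\setminus v$. Moving the variable $x_l$ to any of the last $d-r$ positions leaves $b(f_u,f_v)$ unchanged. It produces $d-r$ orthogonal copies of $f_u$, and averaging them gives $|b(f_u,f_v)|\le\Lambda\|f\|_2^2/\sqrt{d-r}$.

The entries of the tensor in (5) are $d^{-m/2}\vartheta(F^l)$, $l\in\{1,\dots,d\}^m$. If $l$ has distinct entries, then $I(F^l)=0$ and $N\mathbf E\,\vartheta(F^l)^2=b(F,F)$. The other $l$ form a fraction $O(1/d)$. For them $\mathbf E\,\vartheta(F^l)^2=O(1)$, because $F$ and $\Lambda$ are bounded. $\square$

*Proof of Theorem 2.* By the first assertion of the lemma, and since $b$ is positive semidefinite, it suffices to treat a single component $F=f_u$ with $m=|u|\ge2$. Since $b$ is bounded, we may approximate and assume $F\in V^{\otimes m}$ for a fixed $D$.

*First assertion.* We have to show $\liminf b(F,F)\ge\|F\|_2^2$.

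We begin with the weights. Merge coinciding nodes, giving the freed indices weight zero. Constants are integrated exactly, so $\sum_iw_i=1$. For a partition into dyadic cubes $K$ we have $\sum_Ke(\vartheta,\mathbb 1_K)^2\le\Lambda/N$. Refining the partition and using Fatou's lemma gives $\mathbf E\sum_iw_i^2\le\Lambda/N$. Hence
$$\mathbf E\,\frac1N\sum_i(Nw_i-1)^2\le\Lambda-1\to0.\tag{6}$$
In particular, the number $N_-$ of negative weights satisfies $\mathbf EN_-=o(N)$.

The matrix $S=\sum_iw_iA_iA_i^*$ has trace $D$. Applying (5) to $\sum_ag_a\otimes g_a$ gives
$$N\,\mathbf E\|S\|_{HS}^2\le D+o(1).$$
Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto the complement of the ranges of all $A_i$ with $w_i<0$. Then $\mathrm{Id}-\Pi$ has rank at most $DN_-$. By the Cauchy–Schwarz inequality,
$$\mathbf E\,|\operatorname{tr}((\mathrm{Id}-\Pi)S)|\le\mathbf E\sqrt{DN_-}\,\|S\|_{HS}\to0 .$$

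Put $T_{ii'}=A_i^*\Pi A_{i'}$. This operator has norm at most $D$, and it vanishes if $w_i<0$ or $w_{i'}<0$. We have
$$\begin{aligned}&\mathbf E\,\frac1N\sum_i\|Nw_iT_{ii}-\mathrm{Id}\|_{HS}^2+N\,\mathbf E\sum_{i\ne i'}w_iw_{i'}\|T_{ii'}\|_{HS}^2\\&\qquad=N\,\mathbf E\|\Pi S\Pi\|_{HS}^2-2\,\mathbf E\operatorname{tr}(\Pi S)+D\le o(1).\end{aligned}\tag{7}$$
All terms on the left are nonnegative, so both sums tend to zero.

Applying $\Pi^{\otimes m}$ does not increase norms. Therefore
$$N\Big|\sum_iw_iA_i^{\otimes m}F\Big|^2\ge\frac1N\sum_i(Nw_i)^2\langle F,T_{ii}^{\otimes m}F\rangle-D^{m-2}\|F\|_2^2\,N\sum_{i\ne i'}w_iw_{i'}\|T_{ii'}\|_{HS}^2 .$$
Here we used $m\ge2$. The last term tends to zero in mean by (7). For a uniformly chosen $i$, (6) and (7) show that $Nw_i\to1$ and $T_{ii}\to\mathrm{Id}$ in probability. The terms of the first sum are nonnegative, so Fatou's lemma and (5) prove the assertion.

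*Second assertion.* Now let $T_{ii'}=A_i^*A_{i'}$ and
$$R(F):=\frac1N\,\mathbf E\sum_{i\ne i'}\langle F,T_{ii'}^{\otimes m}F\rangle .$$
By unbiasedness, the terms with $i=i'$ in (5) contribute $\|F\|_2^2+O(1/d)$. Hence
$$R(F)=b(F,F)-\|F\|_2^2+o(1)\le\delta\|F\|_2^2+o(1),\tag{8}$$
and this holds for tensors of any fixed order.

Take a singular value decomposition $F=\sum_a\sigma_ay_a\otimes z_a$, with $\sigma_a\ge0$ and orthonormal systems $y_a\in V$, $z_a\in V^{\otimes(m-1)}$. The tensors
$$Y=\sum_a\sigma_ay_a\otimes y_a,\qquad Z=\sum_a\sigma_az_a\otimes z_a$$
have the same norm as $F$. For every operator $T$ on $V$,
$$|\langle F,T^{\otimes m}F\rangle|=\Big|\sum_{a,a'}\sigma_a\sigma_{a'}\langle y_a,Ty_{a'}\rangle\langle z_a,T^{\otimes(m-1)}z_{a'}\rangle\Big|\le\frac{\langle Y,T^{\otimes2}Y\rangle+\langle Z,T^{\otimes(2m-2)}Z\rangle}2 .$$
This is a form of Haagerup's Cauchy–Schwarz inequality [7]. By (8), applied to $Y$ and $Z$, it yields $|R(F)|\le\delta\|F\|_2^2+o(1)$. The equality in (8) now gives $b(F,F)\ge(1-\delta)\|F\|_2^2-o(1)$. $\square$

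## 7. OPTIMAL METHODS FOR LARGER SAMPLES

The lower bound in Theorem 3 is Proposition 2, and the upper bound for $k=1$ is (3). So fix $k\ge2$. By Lemma 1 we need $O(d^{k-1})$ points whose gain is at most about $|j|^2/(2k)$ for all $j\ne0$.

Codes are known to give cubature formulas of degree $2k-1$ with $O(d^{k-1})$ points [11]. Exactness is not enough here, because the gain at the first frequencies beyond it has to be close to one. For instance, removing odd frequencies by antithetic pairs would double the gain at the even ones.

For $j\in\mathbb Z^d$ let $j_+$ be the sum of the positive entries, and $j_-$ the sum of the moduli of the negative entries. Put $|j|_1=j_++j_-$, and let $\gcd(j)$ be the greatest common divisor of the entries. Theorem 3 follows from two propositions. The first removes the small frequencies with $j_+=j_-$. The second damps those with $j_+\ne j_-$.

**Proposition 3.** *For large $d$ there is a random system of at most $2(2d)^{k-1}$ points whose gain $\Gamma_0$ has the following properties for $j\ne0$.*

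1. *$\Gamma_0(j)=0$ if $\max(j_+,j_-)<k$.*
2. *$\Gamma_0(j)\le2|j|_1$.*
3. *For each fixed list of nonzero entries, $\Gamma_0(j)\le\gcd(j)+o(1)$ as $d\to\infty$, uniformly in their positions.*

**Proposition 4.** *There is $\alpha=\alpha(k)\in(0,1)$ with the following property. For every $\delta>0$ there is a random system, whose number of points does not depend on $d$, with gain $\Gamma_1$ such that*

1. *$\Gamma_1(j)\le1+\delta$ if $|j|_1\ge2k$;*
2. *$\Gamma_1(j)\le(1+\delta)(1-\alpha)$ if $|j|_1<2k$ and $j_+\ne j_-$.*

*Proof of Theorem 3.* Let $0<\varepsilon<1$. Choose $L$ with $8k(1-\alpha)^L\le1/(4k)$, and then $\delta$ with $(1+\delta)^L\le1+\varepsilon$. The sum of the first system and $L$ independent copies of the second has gain $\Gamma_2=\Gamma_0\Gamma_1^L$.

Now replace each coordinate of each point, independently with probability $\eta=1/(8k)$, by a uniform variable. If $j$ has $s$ nonzero entries, the gain becomes
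$$\Gamma(j)=1+(1-\eta)^{2s}(\Gamma_2(j)-1).$$

Suppose $0<|j|_1<2k$. Then $\Gamma_2(j)=0$ if $j_+=j_-$, and $\Gamma_2(j)\le1/(4k)$ otherwise. Hence
$$\Gamma(j)\le2\eta s+\frac1{4k}\le\frac{|j|^2}{2k}.$$

Suppose $|j|_1\ge2k$. Then $\Gamma_2(j)\le4|j|_1\le4\sqrt s\,|j|$, so $\Gamma(j)\le1+C_k|j|$. This is at most $|j|^2/(2k)$, except for finitely many lists of nonzero entries. For those lists and large $d$ we use the third assertion of Proposition 3. Since $|j|^2\ge\gcd(j)|j|_1\ge2k\gcd(j)$, we get
$$\Gamma(j)\le\max\{1,\Gamma_2(j)\}\le(1+\varepsilon)^2\gcd(j)\le(1+\varepsilon)^2\frac{|j|^2}{2k}.$$

By Lemma 1 we have an unbiased sample mean $\vartheta$ with $n\le C(k,\varepsilon)d^{k-1}$ points and
$$ne(\vartheta,B_d)^2\le\frac{(1+\varepsilon)^2}{2k\pi^2}.$$
Average $\lfloor N/n\rfloor$ independent copies of it. Since $N/n\to\infty$ and $\varepsilon$ is arbitrary, the theorem follows. $\square$

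We turn to the two propositions. The first uses a lattice rule generated by a random Bose–Chowla set [4]. Its first property is classical, and the main point is the third.

We need the Chebotarev theorem for rational functions in the following form [6]. Let $q$ be prime, let $\varphi\in\mathbb F_q(t)$ have degree $\nu$ with $1\le\nu<q$, and let $\mathcal M\subset S_\nu$ be its geometric monodromy group. Then there is a permutation $\sigma$ normalizing $\mathcal M$ with this property: for uniform $c\in\mathbb F_q$, the cycle type of the Frobenius map on $\varphi^{-1}(c)$ is distributed like that of a uniform element of $\sigma\mathcal M$, up to $O_\nu(q^{-1/2})$ in total variation.

*Proof of Proposition 3.* Take a prime $q$ with $d\le q\le2d$, and let $G=\mathbb F_{q^k}^*/\mathbb F_q^*$. Choose $\xi\in\mathbb F_{q^k}$ uniformly among the elements of degree $k$ over $\mathbb F_q$. Independently choose distinct $x_1,\dots,x_d\in\mathbb F_q$ uniformly. To each character $\chi$ of $G$ attach the point with coordinates $\arg\chi(\xi-x_l)$.

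The rational function
$$\varphi(t)=\prod_l(t-x_l)^{j_l}$$
has degree $\nu=\max(j_+,j_-)\ge1$. By orthogonality of characters,
$$\Gamma_0(j)=|G|\,P\big(\varphi(\xi)\in\mathbb F_q^*\big)=\frac{1+o(1)}q\ \mathbf E\,\#\{\xi\text{ of degree }k:\varphi(\xi)\in\mathbb F_q^*\},\tag{9}$$
where $o(1)$ does not depend on $j$. For each $c\in\mathbb F_q^*$, the equation $\varphi(t)=c$ is a nontrivial polynomial equation of degree at most $\nu$ over $\mathbb F_q$. It has no solution of degree $k$ if $\nu<k$, and at most $\nu$ solutions in any case. This proves the first two assertions.

Now fix the list of nonzero entries. Let $s'$ be the number of distinct zeros and poles of $\varphi$ on the projective line. By the Riemann–Hurwitz formula, $\varphi$ has $s'-2$ further critical points, counted with multiplicity. Call $x=(x_l)$ *good* if these are simple and have distinct values.

*Most $x$ are good.* This is clear if $s'\le3$. Otherwise we first work over $\mathbb C$. The rational functions with $s'$ zeros and poles of the prescribed orders form a variety of dimension $s'+1$. By Riemann's existence theorem, only finitely many of them have a given set of critical values, up to Möbius substitutions. If all had at most $s'-3$ critical values outside $\{0,\infty\}$, the dimension would be at most $(s'-3)+3=s'$. So some function has $s'-2$ such values. After a Möbius substitution and scaling it is of the form $\varphi$, and its further critical points are finite.

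These points are the zeros $y_a$ of $\sum_lj_l/(t-x_l)$. The product $\prod_{a\ne a'}(\varphi(y_a)-\varphi(y_{a'}))$ is therefore a nonzero rational function of $x$ with rational coefficients. It remains nonzero modulo all large primes. Hence $x$ is good with probability $1-O(1/q)$.

*The monodromy group.* Let $x$ be good and $q>\nu$. Let $\mathcal M_0$ be the group generated by all transpositions in $\mathcal M$. It is the product of the full symmetric groups on its orbits, and it is normal in the transitive group $\mathcal M$. So its orbits form a system of blocks, say $g$ in number.

By Lüroth's theorem $\varphi=\psi\circ\varphi_1$ over $\overline{\mathbb F}_q$, where $\psi$ has degree $g$ and its monodromy is the action on the blocks. Since $x$ is good, every nontrivial inertia group of $\varphi$ outside $\{0,\infty\}$ is generated by a transposition, which fixes all blocks. Thus $\psi$ is unramified outside $\{0,\infty\}$. By the Riemann–Hurwitz formula it has a single zero and a single pole, both of order $g$. It follows that $g$ divides every $j_l$.

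*Counting.* The points of degree $k$ in a fibre are those that lie in $k$-cycles of the Frobenius map. The coset $\sigma\mathcal M$ is a union of cosets $\sigma'\mathcal M_0$, and each $\sigma'$ permutes the blocks. Let $\tau$ be uniform in $\sigma'\mathcal M_0$, and consider a block of period $p$ under $\sigma'$. Then $\tau^p$ is a uniform permutation of this block. A point of the block lies in a $k$-cycle of $\tau$ exactly when $p$ divides $k$ and the point lies in a $(k/p)$-cycle of $\tau^p$.

A uniform permutation has on average at most one point in cycles of a given length. So $\tau$ has on average at most $g\le\gcd(j)$ points in $k$-cycles. The Chebotarev theorem and (9) give the third assertion. $\square$

The first step of the next proof adapts Alon's construction of pseudorandom triangle-free graphs [1].

*Proof of Proposition 4.* Let $m=2k-1$ and let $Q>2m$ be prime. Let $W_0$ and $W_1$ be the squares and the nonsquares in $\mathbb F_Q^*$. For $a\in\mathbb F_Q^m$ put $p_a(x)=\sum_{r=1}^ma_rx^r$, and define the unit vector $v_a\in\mathbb C^{W_0\times W_1}$ by
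$$v_a(x,y)=\frac2{Q-1}\exp\Big(\frac{2\pi\mathrm i}Q\big(p_a(x)-p_a(y)\big)\Big).$$
The inner product $\langle v_a,v_b\rangle=t(a-b)$ depends only on $a-b$. Consider the moments
$$\mu(n,n'):=\sum_at(a)^n\,\overline{t(a)}^{\,n'} .$$

By orthogonality of characters, $\mu(n,n')$ is $Q^m$ times the probability that the multisets
$$\{x_1,\dots,x_n,y'_1,\dots,y'_{n'}\}\quad\text{and}\quad\{y_1,\dots,y_n,x'_1,\dots,x'_{n'}\}$$
have the same first $m$ power sums. Here the $x_i,x_i'\in W_0$ and $y_i,y_i'\in W_1$ are independent and uniform. If $n+n'\le m$, Newton's identities force the multisets to coincide, and counting the squares in them gives $n=n'$. Hence
$$\mu(n,n')=0\quad\text{if }n+n'<2k\text{ and }n\ne n'.\tag{10}$$

Weil's bound [21] states that $|\sum_{z\in\mathbb F_Q}e^{2\pi\mathrm ip(z)/Q}|\le(\deg p-1)\sqrt Q$ for $0<\deg p<Q$. We apply it to $p_a(z^2)$ and to $p_a(\gamma z^2)$, with $\gamma$ a nonsquare. This gives $|t(a)|\le C_k/Q$ for $a\ne0$. For large $Q$, therefore,
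$$\mu(n,n')\le1+Q^{2k-1}(C_k/Q)^{2k}\le1+\delta\quad\text{if }n+n'\ge2k.\tag{11}$$

Let $\zeta_1,\dots,\zeta_d$ be independent standard complex Gaussian vectors. Our system consists of the $Q^m$ points with coordinates $\theta_a^l=\arg\langle v_a,\zeta_l\rangle$. Expanding $(z/|z|)^c$ in complex Hermite polynomials shows that, for integers $c\ge0$ and $t=t(a-b)$,
$$\mathbf E\,e^{\mathrm ic(\theta_a^l-\theta_b^l)}=\sum_{r\ge0}\alpha_{c,r}\,t^{c+r}\,\bar t^{\,r},\qquad\alpha_{c,r}\ge0,\quad\sum_r\alpha_{c,r}=1 .$$
Here $\alpha_{c,0}=(\mathbf E|Z|^c)^2/c!>0$, with $Z$ standard complex Gaussian. For negative $c$ we take conjugates. Multiplying over the coordinates gives
$$\Gamma_1(j)=\sum_{r\ge0}\beta_r\,\mu(j_++r,\,j_-+r),\qquad\beta_r\ge0,\quad\sum_r\beta_r=1,\quad\beta_0=\prod_l\alpha_{|j_l|,0}.$$

The first assertion follows from (11). For $|j|_1<2k$ the number $\beta_0$ is bounded below by some $\alpha(k)>0$. If also $j_+\ne j_-$, the term $r=0$ vanishes by (10), and every other moment is at most $1+\delta$ by (10) and (11). This gives the second assertion. $\square$

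## 8. INTEGRATION OF VECTOR-VALUED FUNCTIONS

The results carry over to the setting of [13, Section 7]. Let the integrands take values in a nonzero separable Hilbert space. A linear method acts separately on each coefficient in an orthonormal basis, so its worst case error on the Sobolev ball is the same as in the scalar case. The lower bounds persist, because we may restrict to functions with values in a line. Hence Theorems 1 and 3 hold without change.

Finally, let $f$ be a square integrable function of $r$ variables with values in a separable Banach space $X$. Let $\vartheta_N$ be unbiased methods satisfying the assumptions of the first assertion of Theorem 2. Denote by $C_N$ the covariance form of $\vartheta_N(f^l)$, averaged over the positions $l$. Applying Theorem 2 and Stein's limit to $\langle f,a\rangle$ gives
$$\liminf NC_N(a,a)\ge\lim NC_N^{lhs}(a,a),\qquad a\in X'.$$
So the limiting covariance of Latin Hypercube Sampling, identified in [13, Theorem 3], is the smallest possible among these methods.
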